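\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,microtype,enumitem,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\smCE}{\mathsf{smCE}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\Ldim}{\mathsf{Ldim}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
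\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\adp}{\mathrm{adp}}
\newcommand{\obv}{\mathrm{obv}}
\allowdisplaybreaks

\title{\huge A Trichotomy for Online Smooth Calibration\\ of Many Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential forecasters that announce a distribution on an arbitrary outcome space and must be smoothly calibrated on a whole family of events. For one event, the minimax error after $T$ rounds is $\Theta(\sqrt T)$ \citep{qiao2024,ji2026}. We show that this rate holds for every family, with universal constants, as long as the events are tested one at a time. When they are tested two at a time, there are exactly three regimes against oblivious adversaries. The minimax error is $\widetilde\Theta(\sqrt T)$ if the family has finite Littlestone dimension, $T/\log^{\Theta(1)}T$ if only its VC dimension is finite, and $\Theta(T)$ otherwise. In particular, forecasts of a real variable can be calibrated on every threshold at the binary rate, but on pairs of thresholds at no rate of the form $T^{1-c}$. For all events on $K\le T$ outcomes, the rate jumps from $\Theta(\sqrt T)$ for single events to $\widetilde\Theta(\sqrt{KT})$ for pairs. The lower bounds use only constant and linear tests. They also imply that on an infinite outcome space, no common forecast can give sublinear swap regret to all decision makers with three actions.
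\end{abstract}

\section{Introduction}
In sequential forecasting \citep{foster1998}, a forecaster announces a probability distribution $p_t$ in each of $T$ rounds and then sees an outcome $x_t$ chosen by an adversary. The theory is most developed for binary outcomes, where $p_t$ is the probability of a single event. A forecast of tomorrow's temperature, or of a label in a large alphabet, assigns probabilities to many events at once. Different users read off different ones, and each user would like those numbers to be calibrated.

For a fixed event $A$, a robust measure of miscalibration is the \emph{smooth calibration error} \citep{kakade2008,blasiok2023},
\begin{align}\label{eq:intro}
\sup_f\sum_{t=1}^T f\big(p_t(A)\big)\big(\ind\{x_t\in A\}-p_t(A)\big),
\end{align}
where $f$ ranges over $1$-Lipschitz functions bounded by $1$. \citet{qiao2024} showed that it can be kept at $O(\sqrt T)$. \citet{ji2026} recently proved a matching lower bound, using constant and affine tests and an outcome mean that follows the cumulative residual.

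For a family $\cE$ of events, the first requirement is that \eqref{eq:intro} be small for every $A\in\cE$. This is not enough for a user who reads two probabilities. A forecast of ``cold, normal, or warm'', for example, involves two thresholds, and each of the two probabilities should be unbiased given both. The same need arises whenever a user chooses among three actions on the basis of two events. This leads to the following question:
\begin{center}
\emph{For which families of events does the $\sqrt T$ rate survive?}
\end{center}

We answer this question for single events and for pairs. For single events, the rate always survives: exponential smoothing keeps \eqref{eq:intro} below $\frac32\sqrt T$ for all events simultaneously, on any outcome space. Announcing the true distribution does not achieve this. If the outcomes are uniform on $2T$ points, the true distribution has error at least $T/2$ on the event $\{x_1,\dots,x_T\}$.

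Our main result is that pairs behave very differently. The $\sqrt T$ rate survives, up to logarithms, exactly when $\cE$ has finite Littlestone dimension. For every other family the error is $\Omega(T/\log^3T)$, so average error $\epsilon$ takes $\exp(\Omega(\epsilon^{-1/3}))$ rounds. This includes the thresholds on the real line. Against oblivious adversaries, sublinear error is possible exactly when $\cE$ has finite VC dimension. Table~\ref{tab:rates} lists the bounds. The two main lower bounds rest on different constructions. One links $\log T$ hidden binary searches that run at different speeds. The other uses a map on the infinite simplex that has no approximate fixed point.

\begin{table}[t]
\centering
\caption{Minimax smooth calibration error. Lower bounds hold against oblivious adversaries. Upper bounds hold against adaptive adversaries, except the one marked $\dagger$, which is proved for oblivious adversaries and whose constant depends on the VC dimension.}
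\label{tab:rates}
\vspace{1ex}
\small
\begin{tabular}{llcc}
\toprule
Family of events & Reference & Single events & Pairs of events\\
\midrule
One event & \citet{qiao2024,ji2026} & $\Theta(\sqrt T)$ & \\
\midrule
$\Ldim<\infty$ & This work & $\Theta(\sqrt T)$ & $\widetilde\Theta(\sqrt T)$\\
$\VC<\infty=\Ldim$ & This work & $\Theta(\sqrt T)$ & $\Omega(T/\log^3T)$, $O(T/\log T)^\dagger$\\
$\VC=\infty$ & This work & $\Theta(\sqrt T)$ & $\Theta(T)$\\
$2^{[K]}$, $4\le K\le T$ & This work & $\Theta(\sqrt T)$ & $\widetilde\Theta(\sqrt{KT})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$, and $z_-=(-z)_+$. The indicator of a set $A$ is $\ind_A$. For a distribution $p$ and a bounded function $a$, we let $p(a)=\int a\,dp$. We identify an outcome $x$ with the point mass $\delta_x$, so $x(A)=\ind_A(x)$. Unless stated otherwise, $O$, $\Omega$, $\lesssim$, and $\asymp$ hide universal constants. A tilde also hides logarithmic factors, and the second row of Table~\ref{tab:rates} treats the family as fixed.

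\section{Related Work}

\paragraph{Calibration with Many Outcomes.}
\citet{gopalan2024} study smooth calibration for all subsets of $K$ labels in the batch setting, and \citet{resin2026} compare notions of calibration for categorical and real outcomes. In the sequential setting, \citet{peng2025} and \citet{fishelson2025} calibrate the entire forecast vector to average error $\epsilon$ in $K^{\widetilde O(1/\epsilon^2)}$ rounds by mixing averages over many time scales; see also \citet{fishelson2026}. These bounds grow with $K$. The accompanying lower bounds use tests that see the whole vector, whereas our tests see only two numbers. Forecasts that give low swap regret to all downstream agents are studied by \citet{roth2024} and \citet{rivkin2026}, with guarantees that depend on the dimension. A trichotomy governed by the same two combinatorial dimensions appears in a different problem, transductive online classification \citep{hanneke2023}.

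\paragraph{Forecaster and Adversary Design.}
Our upper bounds adapt known ideas. The analysis of exponential smoothing is the telescoping argument for gradient descent against gradient vector fields \citep{ahunbay2024}. The forecaster for finite Littlestone dimension combines the experts of \citet{bendavid2009} with defensive forecasting \citep{kakade2008,vovk2005,farina2026}. The forecaster for finite VC dimension mixes time scales as in the works above.

On the adversary's side, we follow \citet{ji2026} in using only constant and linear tests, and their residual-dependent mean is a building block of our bound for $K$ outcomes. The link between calibration and fixed points is due to \citet{kakade2008} and \citet{hazan2012}. Lipschitz maps without approximate fixed points in infinite dimension are classical \citep{benyamini1983}. Our explicit map is modeled on the path construction of \citet{hirsch1989}.

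\section{Preliminaries}\label{sec:prelim}
Let $\cX$ be a set, and let $\cE$ be a family of subsets of $\cX$ that contains a set other than $\emptyset$ and $\cX$. The game lasts $T\ge2$ rounds. In round $t$, the forecaster chooses a probability measure $p_t$ on the $\sigma$-algebra generated by $\cE$, as a function of $x_{<t}$ and a private random seed. The adversary chooses $x_t\in\cX$ without seeing $p_t$. We consider two kinds of adversary.
\begin{itemize}[leftmargin=*]
\item An \emph{adaptive} adversary may use the earlier forecasts $p_{<t}$.
\item An \emph{oblivious} adversary draws $x_1,\dots,x_T$ before the game, independently of the seed.
\end{itemize}
For a tuple $\bA=(A_1,\dots,A_m)$ of events, write $p(\bA)=(p(A_1),\dots,p(A_m))$.

\begin{definition}[Smooth calibration on tuples of events]
Let $\cF_m$ consist of the maps $f:[0,1]^m\to\RR^m$ that are $1$-Lipschitz and bounded by $1$ in the Euclidean norm. Then
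\[
\smCE_m(x,p)=\sup_{\bA\in\cE^m}\ \sup_{f\in\cF_m}\ \sum_{t=1}^T\big\langle f(p_t(\bA)),\,x_t(\bA)-p_t(\bA)\big\rangle .
\]
\end{definition}

We denote by $V^{\adp}_{T,m}(\cE)$ and $V^{\obv}_{T,m}(\cE)$ the infimum over forecasters of the supremum over adversaries of $\EE[\smCE_m]$. Clearly $V^{\obv}_{T,m}\le V^{\adp}_{T,m}\le\sqrt m\,T$. Both values are nondecreasing in $m$, so our lower bounds for pairs hold for all $m\ge2$. Expectations of suprema may be read as outer expectations. Each of our lower bounds uses only finitely many events.

The \emph{VC dimension} $\VC(\cE)$ is the supremum of the sizes of finite sets that $\cE$ shatters, meaning that every subset is cut out by an event. The \emph{Littlestone dimension} $\Ldim(\cE)$ is the supremum of the depths of complete binary trees, with internal nodes labeled by outcomes, in which every branch is realized by an event: the event contains the label of a node on the branch exactly when the branch turns right there \citep{littlestone1988}. Always $\VC\le\Ldim$. Both equal $K$ for the family $2^{[K]}$ of all subsets of $[K]$. The half-lines $(-\infty,\theta]$ have $\VC=1$ and $\Ldim=\infty$.

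\begin{remark}[Constant and linear tests]\label{rmk:moment}
For bounded measurable functions $a,b$ on $\cX$, define
\[
M(a,b)=\sum_{t=1}^T p_t(a)\big(b(x_t)-p_t(b)\big),\qquad
\Lambda=\sup_{A\in\cE\cup\{\cX\},\ B\in\cE}|M(\ind_A,\ind_B)| .
\]
The tests $f(u)=(0,\pm1)$ and $f(u)=(0,\pm u_1)$ show that $\Lambda\le\smCE_2$. All our lower bounds for pairs are bounds on $\Lambda$. Let $\|a\|_\cE$ be the infimum of the sum of absolute coefficients over all ways to write $a$ as a linear combination of $1$ and indicators of events in $\cE$. Since $M$ is bilinear and $M(a,1)=0$,
\begin{align}\label{eq:bilinear}
|M(a,b)|\le\|a\|_\cE\|b\|_\cE\,\Lambda .
\end{align}
Pairs give access to the antisymmetric part of $M$, in which the quadratic terms cancel:
\begin{align}\label{eq:skew}
M(a,b)-M(b,a)=\sum_{t=1}^T\big(p_t(a)\,b(x_t)-p_t(b)\,a(x_t)\big).
\end{align}
\end{remark}

\section{Forecasters and Upper Bounds}\label{sec:upper}
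We treat single events in Section~\ref{sec:single} and pairs in Section~\ref{sec:pairs}. The proofs for this section and the next are in Appendix~\ref{app}.

\subsection{Single Events}\label{sec:single}
Fix any $x_0\in\cX$. \emph{Exponential smoothing} with rate $\eta\in(0,1]$ is the forecaster
\begin{align}\label{eq:ema}
p_1=\delta_{x_0},\qquad p_{t+1}=p_t+\eta(\delta_{x_t}-p_t).
\end{align}
The forecast thus moves in proportion to its own cumulative residual. This is the rule that the adversary of \citet{ji2026} uses for its outcome mean.

\begin{theorem}[Single events]\label{thm:single}
Exponential smoothing with $\eta=1/\sqrt T$ satisfies $\smCE_1\le\frac32\sqrt T$ on every outcome sequence. Consequently, for every family $\cE$,
\[
\tfrac9{155}\sqrt T\le V^{\obv}_{T,1}(\cE)\le V^{\adp}_{T,1}(\cE)\le\tfrac32\sqrt T .
\]
\end{theorem}

No union bound is needed because \eqref{eq:ema} is linear, so every event sees the same binary forecaster. Its score telescopes because every test on an interval is a derivative. In the plane, the test behind \eqref{eq:skew} is not a gradient, and this argument fails.

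\subsection{Pairs of Events}\label{sec:pairs}

\begin{theorem}[Finite Littlestone dimension]\label{thm:ldim}
If $\Ldim(\cE)=d<\infty$, then a deterministic forecaster satisfies $\smCE_2\lesssim\sqrt{(d+1)T}\,\log^{3/2}T$ on every outcome sequence.
\end{theorem}

For the next result, the forecaster runs \eqref{eq:ema} with each of the rates $2^{-j}$, $1\le j\le\lfloor\log_2T\rfloor$. In every round it announces one of these forecasts, chosen uniformly and independently.

\begin{theorem}[Finite VC dimension]\label{thm:vc}
If $\VC(\cE)=d<\infty$, then against every oblivious adversary this forecaster satisfies
\[
\EE[\smCE_2]\lesssim\frac{T}{\log T}+\sqrt{dT\log T}.
\]
\end{theorem}

\paragraph{Proof Overview.}
Exponential smoothing lags behind outcomes that rotate at a frequency near $\eta$, and \eqref{eq:skew} detects the lag. Frequencies far from $\eta$ do little harm. A fixed sequence has total energy $O(T)$ to divide among $\log T$ frequency bands, which gives the first term. The VC dimension controls the noise from sampling the rate.

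\section{Adversaries and Lower Bounds}\label{sec:lower}
Each adversary below is a single distribution over outcome sequences and does not depend on the forecaster. Sections~\ref{sec:search} and~\ref{sec:shatter} give the two main lower bounds. Section~\ref{sec:finite} treats finite outcome spaces, and Section~\ref{sec:cons} draws the consequences.

\subsection{Infinite Littlestone Dimension}\label{sec:search}
A \emph{chain} consists of events $E_\theta\in\cE$ and outcomes $y_\theta$, indexed by a finite ordered set, such that $y_{\theta'}\in E_\theta$ exactly when $\theta'\le\theta$. A family of infinite Littlestone dimension contains chains of every length (see Lemma~\ref{lem:chain}). The reader may keep half-lines in mind. The adversary, summarized in Algorithm~\ref{alg:search}, has three ingredients.

\paragraph{Linking Adjacent Time Scales.}
Let $J=\lceil\log_2T\rceil$ and take a complete binary tree with levels $0,\dots,J$. Round $t$ corresponds to the $t$-th leaf from the left. Attach one extra edge $*$ to the root, and give every edge $e$ an independent uniform sign $\zeta_e$. Given these signs, the nodes receive independent \emph{labels} $b_v\in\{\pm1\}$ with
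\begin{align}\label{eq:labels}
\EE[b_v\mid\zeta]=\frac13\sum_{e\ni v}\zeta_e .
\end{align}
Each node also receives an independent uniform \emph{address} $w_v\in[W]$, where $W$ is large.

\paragraph{Hiding One Threshold per Scale.}
Index a chain by $\{0,\dots,J+1\}\times\{-1,\dots,W+1\}^{2^{J+1}}$ in lexicographic order, and pad shorter words with zeros. If the nodes of level $j$ have addresses $w_1,w_2,\dots$ and labels $b_1,b_2,\dots$ from left to right, the hidden threshold of that level is
\[
\theta_j=(j,w_1,b_1,w_2,b_2,\dots,w_{2^j},b_{2^j}).
\]
The \emph{probe} of the $i$-th node is the outcome with index $(j,w_1,b_1,\dots,w_i)$. It lies in $E_{\theta_j}$ exactly when $b_i=1$, but its index does not contain $b_i$. Let $y_j^+$ and $y_j^-$ be the outcomes with indices $(j,0)$ and $(j,W+1)$, and set
\[
a_j=2\cdot\ind_{E_{\theta_j}}-\ind_{E_{(j,-1)}}-\ind_{E_{(j+1,-1)}} .
\]
Then $\|a_j\|_\cE\le4$ and $a_j(y_j^\pm)=\pm1$. On a probe of level $j$, the function $a_j$ equals the label. It vanishes on the probes and the points $y^\pm$ of all other levels.

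\paragraph{Offsetting What Has Been Learned.}
Once the left child of a node is finished, the forecaster may have learned something about the node's label. The adversary cancels this by tilting the probabilities of $y_j^+$ and $y_j^-$, so that $a_j(x_t)$ has conditional mean zero given the past.

\begin{algorithm}[t]
\caption{Linked-Search Adversary}\label{alg:search}
\begin{algorithmic}[1]
\STATE Draw the edge signs, labels, and addresses
\FOR{$t=1,\dots,T$}
\STATE Let $v_0,\dots,v_J$ be the path from the root to the $t$-th leaf
\STATE For each $j$, set $m_j\gets\zeta_e/3$ if the path turns right at $v_j$, where $e$ joins $v_j$ to its left child, and set $m_j\gets0$ otherwise
\STATE Draw $j$ uniformly from $\{0,\dots,J\}$
\STATE Let $x_t$ be the probe of $v_j$, $y_j^+$, or $y_j^-$ with probabilities $\frac12$, $\frac{1-m_j}4$, and $\frac{1+m_j}4$
\ENDFOR
\end{algorithmic}
\end{algorithm}

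\begin{theorem}[Lower bound for infinite Littlestone dimension]\label{thm:search}
Suppose that $\VC(\cE)<\infty$ and $\Ldim(\cE)=\infty$. For a suitable chain and a suitable $W$, Algorithm~\ref{alg:search} forces every forecaster to incur
$\EE[\Lambda]\gtrsim T/\log^3T$.
\end{theorem}

\paragraph{Proof Overview.}
Let $u_j$ measure how strongly $p_t(a_j)$ depends on the current label of level $j$. Roughly, $u_j$ is the mass on the current probe. At the leaf level $u_J=0$, since the probe cannot be guessed. At the root, a constant test forces $u_0$ to be about $1/J$ on average. Adjacent labels have conditional covariance exactly $1/9$, so the score \eqref{eq:skew} of the pair $(a_j,a_{j+1})$ grows at a rate proportional to $(u_j-u_{j+1})/J$. These differences telescope, and some pair gains order $J^{-3}$ per round.

\subsection{Infinite VC Dimension}\label{sec:shatter}
Here the adversary simply plays distinct random points of a large shattered set. The events are chosen in hindsight, so they can label the rounds arbitrarily, with knowledge of the forecaster's seed. In effect, the forecaster must supply one deterministic binary forecasting rule that is calibrated jointly with a second copy of itself. We show that no such rule exists.

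Call $g:[-1,1]^T\to[-1,1]^T$ \emph{causal} if $g_t(a)$ depends only on $a_{<t}$. No continuity is assumed. Define
\begin{align}\label{eq:eps}
\epsilon(g)=\frac1T\sup_{a,b}\max\bigg\{\Big|\sum_{t}\big(b_t-g_t(b)\big)\Big|,\ \Big|\sum_{t}g_t(a)\big(b_t-g_t(b)\big)\Big|\bigg\}.
\end{align}

\begin{theorem}[Two copies of a binary forecaster]\label{thm:copies}
There is a universal constant $c_0>0$ such that $\epsilon(g)\ge c_0$ for every $T$ and every causal $g$.
\end{theorem}

If the supremum in \eqref{eq:eps} were restricted to $a=b$, exponential smoothing would achieve $O(T^{-1/2})$. The obstruction therefore differs from that of \citet{oakes1985}, which needs discontinuous tests.

\begin{theorem}[Lower bound for infinite VC dimension]\label{thm:shatter}
Suppose that $\VC(\cE)=\infty$, or that $\cE=2^{[K]}$ with $K\ge6T/c_0$. Then an oblivious adversary forces every forecaster to incur $\EE[\Lambda]\ge c_0T/18$.
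\end{theorem}

\paragraph{Proof Overview.}
Suppose that $\epsilon(g)$ is tiny, and call a sequence neutral if it is nearly orthogonal to every residual $b-g(b)$. Outputs of $g$ are neutral, and $g$ nearly reproduces any neutral input. We show that neutral sequences are closed under products and averages. Running many copies of $g$ then yields a forecast $P_t$ for outcomes in the infinite simplex, and we feed back $X_t=\phi(P_t)$. The map $\phi$ is built from operations that preserve neutrality, so $X_t\approx P_t$ in most rounds. But $\phi$ moves every point by at least a constant.

\subsection{Finitely Many Outcomes}\label{sec:finite}
The dependence on the dimension in Theorem~\ref{thm:ldim} cannot be improved in general, apart from logarithms.

\begin{theorem}[Lower bound for $K$ outcomes]\label{thm:finite}
Let $\cE=2^{[K]}$ with $K\ge4$. Then an oblivious adversary forces every forecaster to incur $\EE[\Lambda]\gtrsim\sqrt{\min\{K,T\}\,T}/\log K$.
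\end{theorem}

\paragraph{Proof Overview.}
The adversary plays about $K/4$ phases, each on a fresh pair of outcomes and each with a residual-dependent mean. Theorem~\ref{thm:single} shows that for single events the errors of the phases need not add up: the forecaster can repair a finished phase by continuing to put mass on its outcomes. With pairs, \eqref{eq:skew} bounds this late mass by $O(\Lambda\log K)$, and the errors do add up.

\subsection{Consequences}\label{sec:cons}
Theorems~\ref{thm:single}--\ref{thm:vc}, \ref{thm:search}, and~\ref{thm:shatter} together give the classification.

\begin{corollary}[Trichotomy]\label{cor:tri}
Every family $\cE$ satisfies exactly one of the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\Ldim(\cE)=d<\infty$, and $\sqrt T\lesssim V^{\obv}_{T,2}\le V^{\adp}_{T,2}\lesssim\sqrt{(d+1)T}\log^{3/2}T$.
\item $\VC(\cE)=d<\infty=\Ldim(\cE)$, and $T/\log^3T\lesssim V^{\obv}_{T,2}\lesssim T/\log T+\sqrt{dT\log T}$.
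\item $\VC(\cE)=\infty$, and $V^{\obv}_{T,2}\asymp V^{\adp}_{T,2}\asymp T$.
\end{enumerate}
In particular, against either kind of adversary, error $O(T^{1-c})$ is attainable for some $c>0$ if and only if $\Ldim(\cE)<\infty$.
\end{corollary}

The lower bounds carry over to decision making. An \emph{agent} has three actions with utilities $U_0,U_1,U_2:\cX\to[-2,2]$, all in the span of $1,\ind_A,\ind_B$ for some $A,B\in\cE$. In round $t$ it plays a distribution $\pi_t$ supported on actions $i$ with $p_t(U_i)\ge\max_{i'}p_t(U_{i'})-\kappa$. The slack $\kappa\ge0$ allows smoothed responses, and $\pi_t$ is otherwise arbitrary. The agent's swap regret is $\sum_i\max_{i'}\sum_t\pi_t(i)\big(U_{i'}(x_t)-U_i(x_t)\big)$. Let $R$ be the supremum of the swap regret over all agents.

\begin{corollary}[Swap regret with three actions]\label{cor:swap}
Always $R+4\kappa T\ge\Lambda^2/(8T)$. Hence an oblivious adversary forces $\EE[R]+4\kappa T\gtrsim T/\log^6T$ if $\Ldim(\cE)=\infty$, and $\EE[R]+4\kappa T\gtrsim T$ if $\VC(\cE)=\infty$.
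\end{corollary}

\section{Conclusion}
The binary rate $\sqrt T$ extends at no cost to any number of events, provided that each is judged on its own. Once two events are judged together, the Littlestone dimension decides whether a polynomial rate is possible, and the VC dimension decides whether calibration against oblivious adversaries is possible at all. Two questions remain open in the middle regime. We do not know the right power of $\log T$, which may depend on the family. We also do not know whether sublinear error is possible there against adaptive adversaries.

\appendix
\section{Proofs of Main Results}\label{app}

\subsection{Proof of Theorem~\ref{thm:single}}
\begin{proof}
Fix $A\in\cE$ and $f\in\cF_1$. Let $u_t=p_t(A)$ and let $F$ be an antiderivative of $f$. Since $u_{t+1}-u_t=\eta(x_t(A)-u_t)$ and $f$ is $1$-Lipschitz,
\[
F(u_{t+1})-F(u_t)\ge\eta f(u_t)\big(x_t(A)-u_t\big)-\eta^2/2 .
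\]
Summing and using $|F(u_{T+1})-F(u_1)|\le1$ bounds the score by $1/\eta+\eta T/2=\frac32\sqrt T$. For the lower bound, fix a nontrivial event and play only one outcome inside it and one outside it. This is the binary game, whose value against oblivious adversaries is at least $9\sqrt T/155$ by \citet{ji2026}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ldim}}
\begin{proof}
We may assume $d\le T$. Each forecast $p_t$ will be uniform on a list $y_{t,1},\dots,y_{t,s}$ of $s=T^6$ outcomes. Put $y_{t,s+1}=x_t$.

\emph{Experts.} The standard optimal algorithm of \citet{littlestone1988} assigns to each nonempty $\cV\subseteq\cE$ a set $H(\cV)\subseteq\cX$ with the following property. For every $y$, the events of $\cV$ that disagree with $H(\cV)$ at $y$ form a family that is empty or has smaller Littlestone dimension. Set $H(\emptyset)=\emptyset$.

An \emph{expert} is a set of at most $d$ pairs $(t,i)\in[T]\times[s+1]$ with distinct values of $t$. It starts with $\cV=\cE$ and proposes $H(\cV)$ in each round. If it contains $(t,i)$, then after round $t$ it keeps only the events of $\cV$ that disagree with its proposal at $y_{t,i}$. There are $n\le(T(s+1)+1)^d$ experts, so $\log n\lesssim d\log T$. For any $A\in\cE$, consider the expert that records one disagreement with $A$ in each round that has one. It never discards $A$, so it records at most $d$ pairs. Thus its proposal agrees with $A$ on $y_{t,1},\dots,y_{t,s+1}$ in all but $d$ rounds.

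\emph{Tests.} Let $L=\lceil\log_2T\rceil$. For $0\le\ell\le L$, let $\psi_{\ell,z}$ be the piecewise bilinear hat functions of the grid of mesh $2^{-\ell}$ on $[0,1]^2$, and let $I_\ell f=\sum_zf(z)\psi_{\ell,z}$. For $f\in\cF_2$ we have $\|f-I_\ell f\|_\infty\le\sqrt2\,2^{-\ell}$ and
\[
I_\ell f-I_{\ell-1}f=\sum_z(f-I_{\ell-1}f)(z)\,\psi_{\ell,z}.
\]
The squared norms of these coefficients sum to at most $(2^\ell+1)^2\cdot8\cdot4^{-\ell}\le18$. So $f$ is within $2/T$ of a function $f_w=\sum_{\ell,z}w_{\ell,z}\psi_{\ell,z}$ with $\|w\|_2^2\le18(L+1)$. Also $\sum_{\ell,z}\psi_{\ell,z}^2\le L+1$. For every $w$ in this ball, $f_w$ is therefore bounded by $O(L)$, and it is $O(T\sqrt L)$-Lipschitz.

\emph{Learning the test.} For an ordered pair $e$ of experts with proposals $\bH_{e,t}$, define
\[
r_{e,t}(w;p,x)=\big\langle f_w(p(\bH_{e,t})),\ x(\bH_{e,t})-p(\bH_{e,t})\big\rangle .
\]
This is linear in $w$, with gradient of norm $O(\sqrt L)$. For each $e$, let $w_{e,t}$ be the iterates of projected gradient ascent on $r_{e,t}(\cdot\,;p_t,x_t)$. Let $\omega_{e,t}$ be the exponential weights over $e$ for the gains $r_{e,t}(w_{e,t};p_t,x_t)$. Both are known before round $t$. Put $\Gamma_t(p,x)=\sum_e\omega_{e,t}\,r_{e,t}(w_{e,t};p,x)$. The two algorithms have regret $O(L\sqrt T)$ and $O(L\sqrt{T\log n})$ on every sequence \citep{zinkevich2003,cesa2006}, so
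\begin{align}\label{eq:regret}
\max_{e,w}\sum_tr_{e,t}(w;p_t,x_t)\le\sum_t\Gamma_t(p_t,x_t)+O\big(L\sqrt{T(1+\log n)}\big).
\end{align}

\emph{The forecast.} The proposals in round $t$ split $\cX$ into finitely many cells, and $\Gamma_t(p,x)$ depends on $x$ only through its cell. Pick one point per cell and consider distributions $p$ on these points. The vector $\Gamma_t(p,\cdot)$ is continuous in $p$ and has mean zero under $p$. By Brouwer's theorem, some $p$ equals the Euclidean projection of $p+\Gamma_t(p,\cdot)$ onto the simplex. The optimality condition for the projection gives $\Gamma_t(p,x)\le0$ for all $x$.

By Hoeffding's inequality, some list of $s$ points has an empirical distribution within $\sqrt{\log(4n)/(2s)}$ of $p$ on all $n$ proposals. Let $p_t$ be this distribution. The Lipschitz bound on $f_w$ gives $\Gamma_t(p_t,x)\lesssim1/T$ for all $x$.

Finally, fix $\bA$ and $f$. Replacing $\bA$ by the proposals of its two experts changes the score by $O(d)$, and replacing $f$ by $f_w$ changes it by $O(1)$. The theorem follows from \eqref{eq:regret}.
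\end{proof}

\subsection{Proof of Theorem~\ref{thm:vc}}
\begin{proof}
Fix the outcome sequence, $\bA\in\cE^2$, and $f\in\cF_2$. We first show that the scores of the $\lfloor\log_2T\rfloor$ smoothing forecasters sum to $O(T)$.

Let $z=x_0(\bA)$. Put $X_t=x_t(\bA)-z$ for $t\in[T]$ and $X_t=0$ for all other $t\in\ZZ$. For a rate $\eta\le1/2$, let $P_t=0$ for $t\le1$ and $P_{t+1}=P_t+\eta(X_t-P_t)$. Then $z+P_t\in[0,1]^2$, and this is the forecast for $\bA$ when $t\in[T]$. Let $G_t=f(z+P_t)-f(z)$. Since $\sum_{t\in\ZZ}(P_{t+1}-P_t)=0$ and $\sum_{t>T}\|P_t\|\le\sqrt2/\eta$, the score satisfies
\begin{align}\label{eq:line}
\sum_{t=1}^T\big\langle f(z+P_t),X_t-P_t\big\rangle\le\frac1\eta\sum_{t\in\ZZ}\langle G_t,P_{t+1}-P_t\rangle+\frac{\sqrt2}\eta .
\end{align}
For a square-summable sequence $Z$ with Fourier transform $\hat Z(\omega)=\sum_tZ_te^{-it\omega}$, define
\[
\cD(Z)=\sum_{h\ge1}\frac1{h^2}\sum_t\|Z_{t+h}-Z_t\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\pi|\omega|-\frac{\omega^2}2\Big)\|\hat Z(\omega)\|^2\,d\omega .
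\]
The first expression gives $\cD(G)\le\cD(P)$, because $f$ is $1$-Lipschitz. The weight in the second expression is at least $|\omega|\ge|e^{i\omega}-1|$. By Parseval and Cauchy--Schwarz, the sum on the right of \eqref{eq:line} is thus at most $\sqrt{\cD(G)\cD(P)}\le\cD(P)$.

Next, $\hat P=\eta\hat X/(e^{i\omega}-1+\eta)$ and $|e^{i\omega}-1+\eta|^2\ge(\eta^2+\omega^2)/5$. Hence
\[
\frac{\cD(P)}\eta\lesssim\int_{-\pi}^\pi\min\Big\{\frac\eta{|\omega|},\frac{|\omega|}\eta\Big\}\|\hat X(\omega)\|^2\,d\omega .
\]
Over the rates $\eta=2^{-j}$, the minimum sums to at most $4$, and $1/\eta$ sums to at most $2T$. Since $\sum_t\|X_t\|^2\le2T$, the scores sum to $O(T)$. The randomized forecaster therefore has expected score $O(T/\log T)$ for each fixed $(\bA,f)$.

This score is a sum of $T$ independent terms bounded by $\sqrt2$. It depends on $\bA$ only through its trace on $\{x_0,\dots,x_T\}$, and by the Sauer--Shelah lemma there are at most $(T+2)^{2d}$ traces. The class $\cF_2$ has a uniform $\delta$-net of size $\exp(O(\delta^{-2}))$ \citep{kolmogorov1959}. By the maximal form of Hoeffding's inequality, taking the supremum adds $O\big(\delta T+\sqrt{T(\delta^{-2}+d\log T)}\big)$ in expectation. Choosing $\delta=T^{-1/4}$ completes the proof.
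\end{proof}

\subsection{Proof of Theorem~\ref{thm:search}}
The forecaster may put mass on outcomes outside the chain. The next lemma controls these outcomes. Its proof is the standard alternation argument from model theory \citep[Chapter~2]{simon2015}.

\begin{lemma}\label{lem:chain}
Suppose that $\VC(\cE)=d<\infty$ and $\Ldim(\cE)=\infty$, and let $D=2^{d+2}$. For every $N$ there is a chain $E_1,\dots,E_N$ such that $\sum_{\theta<N}|p(E_{\theta+1})-p(E_\theta)|\le D$ for every distribution $p$.
\end{lemma}
\begin{proof}
By a theorem of Shelah and Hodges \citep[see][Theorem~3]{alon2019}, a family of infinite Littlestone dimension contains chains of every finite length. Let $r=2^{d+1}$. For any $r$ events, some membership pattern in $\{0,1\}^r$ is realized by no outcome. Otherwise, index the events by the subsets of $[d+1]$, and for each $i\in[d+1]$ pick an outcome lying exactly in the events whose index contains $i$. These $d+1$ outcomes would be shattered.

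Color each increasing $r$-tuple of a very long chain by a missing pattern. Ramsey's theorem gives a subchain of length $N$ in which all tuples miss the same pattern. A binary sequence with $2r$ changes of value contains every pattern of length $r$ as a subsequence. So for each $y\in\cX$, the sequence $\theta\mapsto\ind_{E_\theta}(y)$ changes value fewer than $2r=D$ times. Integrating over $y\sim p$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Run Algorithm~\ref{alg:search} on a chain from Lemma~\ref{lem:chain}. Fix a round $t$ with path $v_0,\dots,v_J$. Call a node \emph{finished} if all its leaves precede the $t$-th leaf. Let $\cG_t$ be generated by
\begin{itemize}[leftmargin=*,nosep]
\item the forecaster's seed and the auxiliary randomness used to draw $x_{<t}$;
\item the labels, addresses, and incident edge signs of all finished nodes;
\item the addresses of $v_0,\dots,v_{J-1}$.
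\end{itemize}
Then $x_{<t}$ and $p_t$ are $\cG_t$-measurable. Given $\cG_t$, the remaining edge signs are independent and uniform. They include $\zeta_*$ and the signs along the path. Let $\beta_j=b_{v_j}-m_j$. Adjacent nodes share exactly one edge, so \eqref{eq:labels} gives
\begin{align}\label{eq:cov}
\EE[\beta_j\mid\cG_t]=0,\qquad\EE[\beta_j\beta_{j+1}\mid\cG_t]=\tfrac19,\qquad\EE[\zeta_*\beta_0\mid\cG_t]=\tfrac13 .
\end{align}
Let $\gamma=1/(2J+2)$. By the rule for drawing $x_t$,
\begin{align}\label{eq:signal}
\EE\big[a_j(x_t)\mid\cG_t,\text{ all signs, labels, and addresses}\big]=\gamma\beta_j .
\end{align}

\emph{The forecast sees only the current labels.} Let $\tilde\theta_j$ be $\theta_j$ cut off just after its first address that is not in $\cG_t$. For $j<J$ this is the address of the node following $v_j$ in its level, and if there is no such node we let $\tilde\theta_j=\theta_j$. For $j=J$ it is the address of $v_J$.

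Condition on $\cG_t$ and on all labels. This fixes $p_t$ and the part of $\theta_j$ before that address. The $W$ equally likely values of the address select disjoint intervals of the chain, and the selected interval contains both $\theta_j$ and $\tilde\theta_j$. Let $\tilde a_j$ be $a_j$ with $\theta_j$ replaced by $\tilde\theta_j$. Lemma~\ref{lem:chain} gives
\begin{align}\label{eq:trunc}
\EE\,|p_t(a_j)-p_t(\tilde a_j)|\le2D/W .
\end{align}
The only label in $\tilde\theta_j$ that is not in $\cG_t$ is $b_{v_j}$, and $\tilde\theta_J$ contains no such label. Every function of a sign is affine, so there are $\cG_t$-measurable $c_{j,t}$ and $u_{j,t}$ with
\begin{align}\label{eq:affine}
\EE\big[p_t(\tilde a_j)\mid\cG_t,\text{ all labels}\big]=c_{j,t}+u_{j,t}\beta_j,\qquad u_{J,t}=0 .
\end{align}
At the root, $\tilde\theta_0=\theta_0$ contains no unknown address, so $p_t(a_0)=c_{0,t}+u_{0,t}\beta_0$ exactly.

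\emph{The antisymmetric tests.} Combining \eqref{eq:cov}--\eqref{eq:affine} with $\gamma|\beta_j|\le1/2$ gives
\[
\EE\big[p_t(a_j)a_{j+1}(x_t)-p_t(a_{j+1})a_j(x_t)\big]\ge\frac\gamma9\,\EE[u_{j,t}-u_{j+1,t}]-\frac{2D}W .
\]
Sum over $t\in[T]$ and $0\le j<J$. By \eqref{eq:bilinear} and \eqref{eq:skew},
\begin{align}\label{eq:tele}
32J\,\EE[\Lambda]\ge\frac\gamma9\sum_t\EE[u_{0,t}]-\frac{2JTD}W .
\end{align}

\emph{The constant test.} By \eqref{eq:bilinear}, \eqref{eq:cov}, and \eqref{eq:signal},
\begin{align}\label{eq:root}
4\,\EE[\Lambda]\ge\EE\big[\zeta_*M(1,a_0)\big]=\frac13\sum_t\big(\gamma-\EE[u_{0,t}]\big).
\end{align}
Adding $\gamma/3$ times \eqref{eq:root} to \eqref{eq:tele} gives $33J\,\EE[\Lambda]\ge\gamma^2T/9-2JTD/W$. Choose $W$ so that the last term is at most $\gamma^2T/18$. Then $\EE[\Lambda]\gtrsim T/J^3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:copies}}
We first construct the map $\phi$. For a finitely supported real sequence $P=(P_0,P_1,\dots)$ with $\|P\|_2\le1$, let
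\[
u_n=\big(P_n+P_{n+1}-\tfrac12\big)_+\quad(n\ge0),\qquad s=\sum_{n\ge0}u_n,\qquad\tau=\min\{1,(10s-1)_+\}.
\]
With $u_{-1}=0$, define
\begin{align}\label{eq:phi}
\phi(P)_n=(1-10s)_+\,\ind\{n=0\}+\frac{(1-\tau)u_n+\tau u_{n-1}}{\max\{s,1/10\}} .
\end{align}
Then $\phi(P)$ is a probability vector. The map sends diffuse sequences to the point mass at $0$. It moves weakly concentrated ones to the left and strongly concentrated ones to the right.

\begin{lemma}[No approximate fixed point]\label{lem:phi}
There is $c_1>0$ with $\|\phi(P)-P\|_2\ge c_1$ for all such $P$.
\end{lemma}
\begin{proof}
Suppose first that $\phi(P)=P$. Then $P$ is a probability vector, and there are three cases.
\begin{itemize}[leftmargin=*]
\item Suppose $s\le1/10$. Then $P_n\ge10u_n$, with equality for $n\ge1$. Let $n$ be the last index in the support. If $n\ge1$, then $u_n>0$ forces $P_n>1/2$, and $u_{n-1}\ge u_n$ forces $P_{n-1}\ge P_n$. This is impossible. So $P_0=1$, which gives $s=1/2$, a contradiction.
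\item Suppose $s\ge1/5$. Then $P_n=u_{n-1}/s$, so the first index $n$ in the support is at least $1$. Now $u_{n-1}>0$ forces $P_n>1/2$, and $u_n\ge u_{n-1}$ forces $P_{n+1}\ge P_n$. This is again impossible.
\item Suppose $1/10<s<1/5$. Two disjoint pairs of indices cannot both have mass above $1/2$. So $u/s$ has masses $1-\alpha$ and $\alpha$ at some consecutive indices $n,n+1$. Then $P$ is supported on $\{n,n+1,n+2\}$, and $P_nP_{n+2}=\alpha(1-\alpha)\tau(1-\tau)\le1/16$. One of $P_n,P_{n+2}$ is at most $1/4$, so one of $u_{n+1},u_n$ is at least $1/4$. This contradicts $s<1/5$.
\end{itemize}

We now pass to approximate fixed points. Since $\sum_n(P_n+P_{n+1})^2\le4$, at most $16$ of the $u_n$ are nonzero. Hence $u$, $s$, and $\phi$ are bounded and Lipschitz in $\ell_2$, and $\phi(P)$ has at most $33$ nonzero entries.

Suppose that $\|\phi(P^k)-P^k\|_2\to0$. Then $X^k=\phi(P^k)$ also satisfies $\|\phi(X^k)-X^k\|_2\to0$. For $n\ge1$, the entry $\phi(X)_n$ is a fixed function of $(s,X_{n-1},X_n,X_{n+1})$ that vanishes when these three entries vanish. So shortening each finite run of more than four zeros in $X^k$ to length four changes neither $s$ nor $\|\phi(X^k)-X^k\|_2$. After this step, all the $X^k$ lie in one finite-dimensional simplex. Any limit point is a fixed point, which we have ruled out.
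\end{proof}

In the rest of this subsection, inner products and norms on $\RR^T$ are normalized, so $\langle y,y'\rangle=\frac1T\sum_ty_ty'_t$. Functions and products of vectors act entrywise. Given a causal $g$ with $\epsilon=\epsilon(g)$, define the seminorm
\[
\nu(y)=\sup_{b\in[-1,1]^T}|\langle y,b-g(b)\rangle| .
\]
It satisfies $\nu(y)\le2\|y\|_1$, $\nu(1)\le\epsilon$, and $\nu(g(a))\le\epsilon$ for all $a$. The next lemma is a robust form of the fact that a positive contractive projection on $L_1$ has a lattice as its range \citep{douglas1965}.

\begin{lemma}[Absolute values]\label{lem:abs}
For every $y\in[-1,1]^T$, we have $\nu(|y|)\le4\epsilon+4\sqrt{\nu(y)+2\epsilon}$.
\end{lemma}
\begin{proof}
For $a\in[0,1]^T$, let $h(a)=(1+g(2a-1))/2$. Then $h(a)\ge0$ and $\nu(h(a))\le\epsilon$. Moreover, $a-h(a)$ is half of a residual $b-g(b)$. Put
\[
r=y-h(y_+)+h(y_-)=\big(y_+-h(y_+)\big)-\big(y_--h(y_-)\big).
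\]
The second expression gives $\|r\|_2^2\le\nu(r)$, and the first gives $\nu(r)\le\nu(y)+2\epsilon$.

Let $z=h(y_+)+h(y_-)-|y|$. Since $h\ge0$, we have $z\ge|y-r|-|y|\ge-|r|$. Also $\langle1,z\rangle\le\epsilon$. Hence $\|z\|_1=\langle1,z\rangle+2\|z_-\|_1\le\epsilon+2\|r\|_2$. The lemma follows from $\nu(|y|)\le2\epsilon+2\|z\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:copies}]
Suppose that there are causal maps $g^{(k)}$, with horizons $T_k$, such that $\epsilon(g^{(k)})\to0$. All objects below depend on $k$, which we suppress. A \emph{family} specifies a set of vectors in $\RR^{T_k}$ for each $k$. Call it \emph{neutral} if all entries are bounded by a constant independent of $k$, and the supremum of $\nu$ over the set tends to $0$. We use four closure properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Bounded constants and the outputs of $g$ are neutral. Sums, bounded multiples, and averages of members of neutral families are neutral.
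\item If for every $\delta>0$ a family is uniformly within $\delta$ of a neutral family, then it is neutral.
\item A fixed continuous function of a neutral family is neutral. For the absolute value, rescale and apply Lemma~\ref{lem:abs}. A piecewise linear function is a linear combination of $1$, $y$, and terms $|y-c|$. The general case follows from (b).
\item Products are neutral, by (c) and the identity $4yy'=(y+y')^2-(y-y')^2$.
\end{enumerate}

\emph{The feedback process.} Let $\sigma=(\sigma_0,\sigma_1,\dots)$ be a sequence of signs, and let $\EE_\sigma$ denote the average over independent uniform signs. Define recursively in $t$
\begin{align*}
G_t(\sigma)&=g_t\big(Y_1(\sigma),\dots,Y_{t-1}(\sigma)\big),&P_{t,n}&=\EE_\sigma[\sigma_nG_t(\sigma)],\\
X_t&=\phi(P_t),&Y_t(\sigma)&=\sum_nX_{t,n}\sigma_n .
\end{align*}
By induction, each function depends on finitely many signs. We have $\|P_t\|_2\le1$ by Bessel's inequality, and $|Y_t|\le1$ because $X_t$ is a probability vector. We regard $G(\sigma)=(G_t(\sigma))_t$ as a family indexed by $\sigma$. It is neutral because $G(\sigma)=g(Y(\sigma))$. We claim that $Y$ is neutral as well.

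\emph{Extracting $P_n+P_{n+1}$.} Expand functions of $\sigma$ as $F=\sum_S\hat F(S)\chi_S$, where $\chi_S=\prod_{n\in S}\sigma_n$. For $|\rho|\le1$, the noise operator $N_\rho$ averages $F$ over independent sign flips of probability $(1-\rho)/2$. It multiplies $\hat F(S)$ by $\rho^{|S|}$. By (a), the family $H=2(N_{1/4}G-N_{-1/4}G)$ is neutral. It has $\hat H_t(\{n\})=P_{t,n}$, and $|\hat H_t(S)|\le|\hat G_t(S)|/16$ when $|S|\ne1$. Let
\[
Q(\sigma)=H(\sigma)+\tfrac12\big(H(1,\sigma_0,\sigma_1,\dots)+H(-1,\sigma_0,\sigma_1,\dots)\big).
\]
Then $Q$ is neutral, and $\hat Q_t(S)=\hat H_t(S)+\hat H_t(S+1)$. Consequently,
\[
\hat Q_t(\{n\})=P_{t,n}+P_{t,n+1},\qquad|\hat Q_t(S)|\le\tfrac18\ \text{ for }|S|\ne1,\qquad\sum_S\hat Q_t(S)^2\le4 .
\]

\emph{Thresholding the coefficients.} For each fixed $r\ge2$, we have the convolution identity
\[
\sum_S\hat Q_t(S)^r\chi_S(\sigma)=\EE_{\sigma^1,\dots,\sigma^{r-1}}\big[Q_t(\sigma^1)\cdots Q_t(\sigma^{r-1})\,Q_t(\sigma\sigma^1\cdots\sigma^{r-1})\big].
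\]
By (a) and (d), this family is neutral. Let $\psi(z)=(z-1/2)_+$, and approximate the continuous function $\psi(z)/z^2$ within $\delta$ on $[-2,2]$ by a polynomial $q$. Then $\sum_S\hat Q_t(S)^2q(\hat Q_t(S))\chi_S$ is neutral, and it is uniformly within $4\delta$ of
\[
U_t(\sigma)=\sum_S\psi(\hat Q_t(S))\chi_S(\sigma)=\sum_nu_{t,n}\sigma_n .
\]
Here $u_t$, and $s_t,\tau_t$ below, are the quantities in \eqref{eq:phi} for $P_t$. By (b), $U$ is neutral. In particular, $s=U(1,1,\dots)$ is neutral. By \eqref{eq:phi},
\[
Y_t(\sigma)=(1-10s_t)_+\,\sigma_0+\frac{(1-\tau_t)U_t(\sigma)+\tau_tU_t(\sigma_1,\sigma_2,\dots)}{\max\{s_t,1/10\}} .
\]
So $Y$ is neutral by (a), (c), and (d), which proves the claim.

\emph{The contradiction.} The vector $Y(\sigma)-G(\sigma)$ is itself a residual. Therefore
\[
\|Y(\sigma)-G(\sigma)\|_2^2\le\nu\big(Y(\sigma)-G(\sigma)\big)\to0
\]
uniformly in $\sigma$. Averaging over $\sigma$ and applying Bessel's inequality gives $\frac1T\sum_t\|\phi(P_t)-P_t\|_2^2\to0$. This contradicts Lemma~\ref{lem:phi}.
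\end{proof}

\subsection{Proof of Theorem~\ref{thm:shatter}}
\begin{proof}
Let $y_1,\dots,y_N$ be shattered, with $N\ge T$. For each $\sigma\in\{\pm1\}^N$, fix an event $E_\sigma$ that contains $y_i$ exactly when $\sigma_i=1$. Let $a_\sigma=2\cdot\ind_{E_\sigma}-1$, so $\|a_\sigma\|_\cE\le3$. The adversary draws distinct indices $i_1,\dots,i_T$ uniformly and plays $x_t=y_{i_t}$.

Fix a realization of the game. Let $F_t(\sigma)=p_t(a_\sigma)$, extended multilinearly to $[-1,1]^N$. With $e_i$ the coordinate vectors, define for $a\in[-1,1]^T$
\[
\tilde g_t(a)=F_t\Big(\sum_{r\le T}a_re_{i_r}\Big),\qquad g_t(a)=F_t\Big(\sum_{r<t}a_re_{i_r}\Big),\qquad\Delta_t=\sup_a|\tilde g_t(a)-g_t(a)| .
\]
Let $\sigma,\sigma'$ be independent sign vectors with independent coordinates and means $\sum_ra_re_{i_r}$ and $\sum_rb_re_{i_r}$. The two sums in \eqref{eq:eps} for $\tilde g$ are the means of $M(1,a_{\sigma'})$ and $M(a_\sigma,a_{\sigma'})$. So $T\epsilon(\tilde g)\le9\Lambda$ by \eqref{eq:bilinear}. Replacing $\tilde g$ by $g$ changes the $t$-th summand by at most $3\Delta_t$. Since $g$ is causal, Theorem~\ref{thm:copies} gives
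\begin{align}\label{eq:reduce}
c_0T\le9\Lambda+3\sum_t\Delta_t .
\end{align}

The quantity $\Delta_t$ is at most the sum of $|\hat F_t(S)|$ over the sets $S\subseteq\{i_1,\dots,i_T\}$ that are not contained in $\{i_1,\dots,i_{t-1}\}$. There are at most $2^T$ such sets. Condition on the seed and on $i_{<t}$, which fixes $F_t$. Any index not yet drawn is drawn later with probability at most $T/N$. Cauchy--Schwarz and Parseval now give $\EE[\Delta_t]\le(2^TT/N)^{1/2}$. If $\VC(\cE)=\infty$, we can take $N$ so large that this is at most $c_0/6$.

If $\cE=2^{[K]}$, take $N=K$. Then $F_t(\sigma)=\sum_ip_t(\{y_i\})\sigma_i$, so $\EE[\Delta_t]\le T/K\le c_0/6$. In both cases, \eqref{eq:reduce} yields $\EE[\Lambda]\ge c_0T/18$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
We run the residual-dependent mean of \citet{ji2026} against the forecast that equals that mean. This makes the distribution independent of the actual forecaster.

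\begin{lemma}\label{lem:binary}
Let $\lambda=1/\sqrt n$ and $q_1=1/2$. For $t\in[n]$, draw $z_t\sim\mathrm{Bernoulli}(q_t)$ and set $q_{t+1}=q_t+\lambda(z_t-q_t)$. Put $\theta=q_{n+1}\in[0,1]$. If each $r_t\in[0,1]$ depends only on $z_{<t}$ and independent randomness, then $\EE\sum_t(\theta-r_t)(z_t-r_t)\ge\sqrt n/8$.
\end{lemma}
\begin{proof}
Since $(q_t)$ is a martingale, $\theta$ may be replaced by $q_{t+1}$ in the $t$-th term. That term then has conditional mean $(q_t-r_t)^2+\lambda q_t(1-q_t)$. Moreover, $\EE[q_t(1-q_t)]=(1-\lambda^2)^{t-1}/4$. The total is therefore at least $(1-(1-\lambda^2)^n)/(4\lambda)\ge\sqrt n/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Here $\|a\|_\cE\le2\|a\|_\infty$ for every $a$. Fix $\lfloor K/2\rfloor$ disjoint pairs of outcomes, and let $k=\min\{\lfloor K/4\rfloor,T\}$. Split the rounds into $k$ phases of length at least $T/(2k)$. Choose distinct pairs $C_1,\dots,C_k$ uniformly at random. In phase $i$, run an independent copy of the process in Lemma~\ref{lem:binary}, with final value $\theta_i$. Play the second outcome of $C_i$ when $z_t=1$, and the first otherwise.

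\emph{Mass outside the current pair.} In round $t$, let $\rho_t^-$, $\rho_t^+$, and $\rho_t^0$ be the masses that $p_t$ puts on the pairs of earlier phases, on those of later phases, and outside $\bigcup_iC_i$. Let $\rho_t$ be their sum. The constant test gives $\sum_t\rho_t^0\le\Lambda$. Given the past and the current pair, each remaining pair is used later with probability at most $1/2$. Hence $\EE[\rho_t^+]\le\EE[\rho_t^0]$.

To bound $\rho_t^-$, we use the dyadic decomposition of a triangular matrix \citep[cf.][]{kwapien1970}. Place the phases in order at the leaves of a binary tree of depth $\lceil\log_2k\rceil$. Fix a level and give each of its nodes an independent uniform sign. Let $a$ equal that sign on the pairs below the node's left child, and let $b$ equal it on the pairs below the right child. Both functions vanish elsewhere.

Average \eqref{eq:skew} over the signs and sum over the levels. Any two phases are separated at exactly one node, so the result is $\sum_t(\rho_t^--\rho_t^+)$. By \eqref{eq:bilinear}, this is at most $8\lceil\log_2k\rceil\Lambda$. Therefore
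\begin{align}\label{eq:late}
\EE\sum_t\rho_t\le\big(8\lceil\log_2k\rceil+3\big)\,\EE[\Lambda].
\end{align}

\emph{Adding up the phases.} Let $b_i$ be the indicator of the second outcome of $C_i$, and let $a_i=\theta_i\ind_{C_i}-b_i$. For independent uniform signs $\zeta_i$,
\[
\sum_iM(a_i,b_i)=\EE_\zeta\,M\Big(\sum_i\zeta_ia_i,\sum_i\zeta_ib_i\Big)\le4\Lambda .
\]
Consider a round $t$ of phase $i$, and put $r_t=p_t(b_i)$. It contributes $(\theta_i(1-\rho_t)-r_t)(z_t-r_t)$ to $M(a_i,b_i)$, and at least $-\rho_t$ to all other terms together. Its total contribution is thus at least $(\theta_i-r_t)(z_t-r_t)-2\rho_t$. Lemma~\ref{lem:binary} gives
\[
4\,\EE[\Lambda]\ge\frac k8\sqrt{\frac T{2k}}-2\,\EE\sum_t\rho_t .
\]
Together with \eqref{eq:late}, this yields $\EE[\Lambda]\gtrsim\sqrt{kT}/\log K$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:swap}}
\begin{proof}
Fix $A\in\cE\cup\{\cX\}$, $B\in\cE$, and $\delta\in(0,1]$. For $\beta\in[-1,1]$, consider the agent with
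\[
U_0=0,\qquad U_1=\beta-\ind_B,\qquad U_2=\ind_B-\beta-\delta\ind_A .
\]
Let $I_t(\beta)$ indicate that $\beta\in[p_t(B)-\delta p_t(A),\,p_t(B)]$. This is exactly when action $0$ is optimal under $p_t$. Let $D_t(\beta)$ indicate that $\beta$ is within $\kappa$ of an endpoint of this interval. Then $|\pi_t(0)-I_t|\le D_t$.

Swapping action $0$ for action $i\in\{1,2\}$ shows that $\sum_tI_tU_i(x_t)\le R+2\sum_tD_t$. When $I_t=1$, we have $x_t(B)-p_t(B)\le U_2(x_t)+\delta$ and $p_t(B)-x_t(B)\le U_1(x_t)+\delta$. Hence
\[
\Big|\sum_tI_t\big(x_t(B)-p_t(B)\big)\Big|\le R+2\sum_tD_t+\delta\sum_tI_t .
\]
Integrate over $\beta\in[-1,1]$, using $\int I_t=\delta p_t(A)$ and $\int D_t\le4\kappa$. Taking the supremum over $A$ and $B$ gives $\delta\Lambda\le2R+8\kappa T+\delta^2T$. If $\Lambda>0$, the choice $\delta=\Lambda/(2T)$ proves the first claim, and if $\Lambda=0$ the claim is trivial. The remaining claims follow from Jensen's inequality and Theorems~\ref{thm:search} and~\ref{thm:shatter}.
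\end{proof}

\end{document}
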